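# Hypothesis Consistency: Sharp Thresholds for Approximate Kernel Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate kernel selection evaluates a selection criterion on approximations of the candidate kernel matrices. Ding and Liao proved that the criterion converges, and left open whether the hypothesis learned with the selected kernel does. We answer this question for their regularized least-squares criterion, with bounded kernels, fixed regularization, Gaussian label noise, and hypotheses compared at the $l$ training inputs. For $2\le n\le e^l$ candidates, a criterion error $o((l\log n)^{-1/2})$ suffices, while an error of that exact order can fail. With $c\le l/5$ uniformly sampled columns, the standard Nyström method is hypothesis consistent over all families of $n$ kernels if and only if $c\gg\sqrt{l\log n}$, and no other choice of columns lowers this threshold. For $n\ge l$, the modified Nyström method with uniform sampling has the larger threshold $\sqrt l\,(\log n)^{3/2}$. For fixed $n$, the threshold rank over all label-independent positive semidefinite approximations is $l^{1/3}$. The exponents $1/2$ and $1/3$ already occur for two Gaussian kernels on the real line.

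## 1 Introduction

The kernel of a learning method is usually chosen by minimizing a criterion over a set of candidates. With $l$ examples, each evaluation of a least-squares criterion involves the inverse of an $l\times l$ matrix. Approximate kernel selection reduces this cost by replacing the kernel matrices with structured approximations.

Ding and Liao [7] introduced *approximate consistency* to justify this replacement. It requires the approximate criterion to converge to the accurate one. They established it for the modified Nyström method under an eigengap assumption, with a constant fraction of the columns. Their paper ends by proposing a stronger property, *hypothesis consistency*: the hypotheses learned with the approximately and the accurately selected kernels should be close.

The second property does not follow from the first. Two kernels can have almost equal criterion values and very different hypotheses, so that a small error exchanges them. Label noise makes such near ties unlikely. What has to be determined is the error that the noise can absorb.

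In this paper, we find that error for bounded kernels, fixed regularization and Gaussian noise, with hypotheses compared on the training inputs. We then prove matching upper and lower bounds on the worst-case probability that approximate selection returns a distant hypothesis. The lower bounds show that the results of [7] cannot be extended to hypothesis consistency over arbitrary families, even under their eigengap assumption. They also show that the preference for the modified Nyström method is reversed for large families under uniform sampling.

Section 2 discusses related work and lists the results, and Section 3 fixes the setting. Section 4 analyzes hypothesis consistency, Section 5 treats Gaussian kernels, and Section 6 concludes. The proofs are in the appendices.

## 2 Related Work and Contributions

The effect of Nyström approximation [18] on a single kernel is well understood [1,2,6,14]. The continuations [8,9] of [7] study the convergence of the criterion, and [9] obtains strong approximate consistency by criterion-driven sampling. Lower bounds for learning with one kernel were obtained from block-diagonal matrices in [5,10], and our examples also contain such blocks. To our knowledge, none of these works determines when the selected hypothesis is preserved.

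The closest result to our Theorem 1 is due to Caponnetto and Rakhlin [4]. They showed that, over a Donsker class, the set of empirical minimizers with tolerance $o(l^{-1/2})$ has vanishing diameter in probability. Kur, Putterman and Rakhlin [12] treat convex classes. Block et al. [3] prove anti-concentration bounds for near-minimizers of Gaussian processes, a subject that goes back to Kim and Pollard [11]. Thus the principle that noise isolates a minimizer is known. Theorem 1 is a non-asymptotic form of it for a criterion that is quadratic in the labels.

Our main contributions are the following worst-case thresholds. Hypothesis consistency holds exactly when the number of columns, or the rank, grows faster than the last entry of the row. Here $c\le l/5$, and $c\le l/10$ in the last row.

| Approximation | Candidates | Threshold |
|---|---|---|
| Standard Nyström, uniform or best possible columns | any $n\ge2$ kernels | $\sqrt{l\log n}$ |
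| Modified Nyström, uniform columns | any $n\ge l$ kernels | $\sqrt l\,(\log n)^{3/2}$ |
| Standard Nyström, uniform columns | any compact set of Gaussian widths | $\sqrt l$ |
| Best label-independent rank-$c$ approximation | fixed $n\ge2$ | $l^{1/3}$ |

The algorithm for the last row adds an unbiased random correction to a low-rank approximation. This idea is used in trace estimation [13] and in Gaussian process sampling [19].

## 3 Approximate Kernel Selection

We fix $\mu\in(0,1]$ and $M,\sigma>0$, and write $\|v\|_l=\|v\|/\sqrt l$. The inputs are fixed. The labels are $y=\dot y+\sigma g$, where $\|\dot y\|_l\le M$ and $g\sim N(0,I_l)$. A *kernel matrix* is a positive semidefinite $l\times l$ matrix with diagonal entries at most 1.

For any positive semidefinite $K$, let $S(K)=K(K+\mu lI)^{-1}$. We call $X(K)=y^TS(K)y$ the *score* of $K$. The criterion $\mathcal C_1$ of [7] is

$$\mathcal C(K)=\mu\, y^T(K+\mu lI)^{-1}y=\|y\|_l^2-X(K)/l. \tag{1}$$

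Minimizing the criterion therefore means maximizing the score. The score is monotone in the semidefinite order and additive over diagonal blocks. The resolvent identity gives

$$\|S(K)-S(K')\|_2\le \|K-K'\|_2/(\mu l). \tag{2}$$

Given candidates $K_\kappa$, $\kappa\in\mathcal K$, put $S_\kappa=S(K_\kappa)$. The hypothesis learned with $\kappa$ takes the values $f_\kappa=S_\kappa y$ at the inputs. An approximation algorithm produces positive semidefinite matrices $\tilde K_\kappa$. We let $\kappa^*$ minimize $\mathcal C(K_\kappa)$ and $\tilde\kappa$ minimize $\mathcal C(\tilde K_\kappa)$, with ties broken by a fixed order. The algorithm is *label-independent* if it uses only the kernel matrices and its own randomness.

Let $C$ consist of $c$ columns of $K$, and let $D$ be the corresponding principal submatrix. We consider three approximations.

- The *standard* Nyström matrix is $K^{\rm s}=CD^\dagger C^T$.
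- The *modified* Nyström matrix [17] is $K^{\rm m}=PKP$, where $P=CC^\dagger$.
- The *corrected* Nyström matrix of rank at most $c$ is $K^{\rm s}+s^{-1}\sum_{i\le s}z_iz_i^T$. Here $K^{\rm s}$ uses $s=\lfloor c/2\rfloor$ uniformly sampled columns, and the $z_i$ are independent draws from $N(0,K-K^{\rm s})$.

Uniform sampling is with replacement. Unless stated otherwise, the candidates may share one sample or use independent samples.

## 4 Hypothesis Consistency

**Definition 1.** For an approximation algorithm and $\delta>0$, let

$$p_\delta(n)=\sup\ \Pr\big(\|f_{\tilde\kappa}-f_{\kappa^*}\|_l>\delta\big),$$

where the supremum is over all families of at most $n$ kernel matrices and all $\|\dot y\|_l\le M$. The algorithm is *hypothesis consistent* for $n=n(l)$ candidates if $p_\delta(n)\to0$ as $l\to\infty$, for every $\delta>0$.

Both hypotheses are trained accurately, so only the selection is approximate.

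From now on, $\delta\in(0,\delta_0]$ is fixed, where $\delta_0>0$ depends only on $\mu$ and $M$. The symbols $\lesssim,\gtrsim,\asymp$ hide constants depending on $\mu,M,\sigma,\delta$, and $l$ is assumed to exceed such a constant.

### 4.1 From Approximate Consistency to Hypothesis Consistency

For a compact family of kernel matrices, define

$$\Lambda=\sigma^{-1}\,\mathbb E\max_\kappa g^TS_\kappa\dot y+\mathbb E\max_\kappa g^TS_\kappa g .$$

The following theorem bounds the probability of a harmful near tie. Its proof is in Appendix A.

**Theorem 1.** *For $\varepsilon>0$, let $B_\varepsilon$ be the event that there are a minimizer $\kappa^*$ and a candidate $\kappa$ with $\mathcal C(K_\kappa)\le\mathcal C(K_{\kappa^*})+\varepsilon$ and $\|f_\kappa-f_{\kappa^*}\|_l\ge\delta$. Then*

$$\Pr(B_\varepsilon)\le3\varepsilon\Lambda/\delta^2 .$$

*Moreover, $\Lambda\lesssim l$ always, and $\Lambda\lesssim\sqrt{l\log n}$ for a family of at most $n$ kernels, $n\ge2$.*

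If all criterion errors are at most $\varepsilon(l)$, then $\tilde\kappa$ is $2\varepsilon(l)$-optimal. Hypothesis consistency follows when this holds with probability tending to one and

$$\varepsilon(l)=o\Big(\big(l\min\{l,\log n\}\big)^{-1/2}\Big). \tag{3}$$

In the terminology of [7], approximate consistency of order $-1/2$ suffices for a fixed number of candidates. Order $-1$, uniformly over the candidates, suffices for every family.

### 4.2 Hypothesis Consistency of Nyström Approximation

The upper bounds below are proved in Appendix B and the lower bounds in Appendix C.

**Theorem 2.** *Let $n\ge2$ and $1\le c\le l/5$.*

*(a) The standard Nyström method with uniform sampling satisfies*

$$p_\delta(n)\lesssim\min\{1,\sqrt{l\log n}/c\}.$$

*(b) The standard and modified methods both satisfy*

$$p_\delta(n)\gtrsim\min\{1,\sqrt{l\log n}/c\}$$

*for every rule that picks between $1$ and $c$ columns of each candidate. The rule may inspect the labels and all the candidates.*

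Part (b) covers leverage score, adaptive and criterion-driven sampling. It also shows that (3) is sharp. In its example, choosing one column from the set $I$ of Appendix C gives every candidate a criterion error $O(\|y\|_l^2/c)$. With $c\asymp\sqrt{l\min\{l,\log n\}}$, the failure probability stays bounded away from zero.

For the same columns, $K^{\rm m}$ is at least as close to $K$ in spectral norm as $K^{\rm s}$ is. Nevertheless, it can be worse for selection.

**Theorem 3.** *Let $n\ge l$ and $2\le c\le l/5$. The modified Nyström method with uniform sampling satisfies*

$$p_\delta(n)\asymp\min\{1,\sqrt l\,(\log n)^{3/2}/c\}.$$

The standard method never overestimates a score, so only its error on the best candidate matters. The modified method can overestimate, and selection then finds the luckiest of the $n$ candidates.

The experiments of [7] use $c=0.2\,l$. At this budget and with uniform sampling, the standard method is hypothesis consistent exactly when $\log n=o(l)$. The modified method is so exactly when $\log n=o(l^{1/3})$.

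The eigengap assumption of [7] does not remove these failures. It asks that $\lambda_k(K)=\Omega(l/c^\rho)$ and $\lambda_{k+1}(K)=O(l/c^{1-\rho})$ for some $\rho\in(0,1/2)$. For $c=\lfloor l/5\rfloor$, the matrices in the proof of Theorem 2(b) have $\lambda_1\asymp l$ and $\lambda_2\le1$. Those in the proof of Theorem 3, with $\log n\asymp l^{1/3}$, have $\lambda_1\asymp l$ and $\lambda_2=O(l^{1/3})$. Both satisfy the assumption with $k=1$ and $\rho=1/3$.

### 4.3 Hypothesis Consistency of General Low-Rank Approximation

The next theorem shows what is gained by going beyond column sampling. Its two parts are proved in Appendices B and D.

**Theorem 4.** *Let $4\le c\le l/10$.*

*(a) For every kernel matrix and every fixed $y$, the corrected Nyström matrix satisfies*

$$\big(\mathbb E\,|\mathcal C(\tilde K)-\mathcal C(K)|^2\big)^{1/2}\lesssim\|y\|_l^2\,c^{-3/2}. \tag{4}$$

*For fixed $n\ge2$ it has $p_\delta(n)\lesssim\min\{1,\sqrt l/c^{3/2}\}$, with a constant that also depends on $n$.*

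*(b) Every label-independent algorithm with outputs of rank at most $c$ has*

$$p_\delta(2)\gtrsim\min\{1,\sqrt l/c^{3/2}\}.$$

*This holds even for two Gaussian kernels on inputs in $\mathbb R$.*

For $l^{1/3}\le c\le l/10$, the rate in (4) is optimal among these algorithms, since a better rate would contradict (b) through Lemma 1 below. When the rank is proportional to $l$, the best possible rate of approximate consistency in the sense of (4) is therefore $l^{-3/2}$. The theorem concerns rank, and we make no claim about the cost of drawing the $z_i$.

## 5 Gaussian Kernels

The candidates used in [7] are the Gaussian kernels $\exp(-\gamma\|x-x'\|^2)$. For these, the size of the family is irrelevant.

**Theorem 5.** *Let $2\le c\le l/5$, and apply the standard Nyström method with one uniform sample of columns shared by all candidates.*

*(a) For all inputs in any dimension, every compact set of widths $\gamma>0$ and every $\|\dot y\|_l\le M$,*

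$$\Pr(\|f_{\tilde\kappa}-f_{\kappa^*}\|_l>\delta)\lesssim\min\{1,\sqrt l/c\}.$$

*(b) There are inputs in $\mathbb R$, two widths and a vector $\dot y$, all depending on $l$ and $c$, for which this probability is $\gtrsim\min\{1,\sqrt l/c\}$.*

Part (a) is proved in Appendix B and part (b) in Appendix D. Convergence of the criterion for one kernel needs only $c\to\infty$, by Lemma 2. Choosing consistently between two Gaussian widths can need $c\gg\sqrt l$.

## 6 Conclusion

We determined the worst-case thresholds for hypothesis consistency of Nyström approximation and, for a fixed number of candidates, of all label-independent low-rank approximations. Strong approximate consistency is not sufficient, and a smaller matrix error does not imply better selection.

The lower bounds rely on near ties. They show that the selected hypothesis changes, and do not assert that its risk is larger. We have not treated a vanishing regularization parameter, the second criterion of [7], or lower bounds for circulant approximation.

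## Appendix A: Proof of Theorem 1

Let $\Psi(y)=\max_\kappa y^TS_\kappa y$. Let $g'$ be an independent copy of $g$, and put $t=\varepsilon\sqrt l/\delta$. Since $S_\kappa\succeq0$, every $\kappa$ satisfies

$$\Psi(y+tg')\ge y^TS_\kappa y+2t\,g'^Tf_\kappa .$$

Taking $\kappa=\kappa^*$ shows that $\Psi(y+tg')-\Psi(y)-2t\,g'^Tf_{\kappa^*}\ge0$.

For $y\in B_\varepsilon$, take the pair in the definition of that event. The same expression is then at least $\big(2t\,g'^T(f_\kappa-f_{\kappa^*})-l\varepsilon\big)_+$, and $2t\|f_\kappa-f_{\kappa^*}\|\ge2l\varepsilon$. A standard normal $Z$ has $\mathbb E(2Z-1)_+>0.39$. Averaging first over $g'$ and then over $y$ gives

$$\mathbb E\Psi(y+tg')-\mathbb E\Psi(y)\ge0.39\,l\varepsilon\Pr(B_\varepsilon).$$

The vector $y+tg'$ has the law of $\dot y+\sigma'g$, where $\sigma'^2=\sigma^2+t^2$. Also,

$$\Psi(\dot y+\sigma'g)-\Psi(\dot y+\sigma g)\le2(\sigma'-\sigma)\max_\kappa g^TS_\kappa\dot y+t^2\max_\kappa g^TS_\kappa g .$$

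The first maximum has nonnegative mean, and $2(\sigma'-\sigma)\le t^2/\sigma$. Hence $0.39\,l\varepsilon\Pr(B_\varepsilon)\le t^2\Lambda$, which proves the probability bound.

Since $\|S_\kappa\|_2\le1$, we have $\Lambda\le(M/\sigma+1)l$. For $n$ kernels, the Gaussian maximal inequality gives $\mathbb E\max_\kappa g^TS_\kappa\dot y\le M\sqrt{2l\log n}$. Furthermore, $\mathbb E\exp(g^TSg/4)\le\exp(\operatorname{tr}S/2)$ for $0\preceq S\preceq I$, and $\operatorname{tr}S_\kappa\le1/\mu$. Jensen's inequality yields

$$\mathbb E\max_\kappa g^TS_\kappa g\le4\log n+2/\mu. \tag{5}$$

These bounds give $\Lambda\lesssim\sqrt{l\log n}$ when $\log n\le l$. Otherwise this follows from $\Lambda\lesssim l$. ∎

## Appendix B: Proof of the Upper Bounds

Write $\eta=\mathcal C(K_{\tilde\kappa})-\mathcal C(K_{\kappa^*})$. Gaussian concentration gives $\Pr(\|y\|_l>M+2\sigma)\le e^{-l/2}$. Additive terms of order at most $1/l$ are absorbed by all the bounds to be proved.

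**Lemma 1.** *If $\mathbb E[\eta^2\mid y]\le\varepsilon^2$ whenever $\|y\|_l\le M+2\sigma$, then*

$$\Pr(\|f_{\tilde\kappa}-f_{\kappa^*}\|_l>\delta)\le15\varepsilon\Lambda/\delta^2+e^{-l/2}.$$

*Proof.* A failure with $\eta\le2^j\varepsilon$ implies $y\in B_{2^j\varepsilon}$. For $j\ge1$ and $\|y\|_l\le M+2\sigma$, Markov's inequality gives $\Pr(\eta>2^{j-1}\varepsilon\mid y)\le4^{1-j}$. Splitting dyadically and applying Theorem 1 bounds the failure probability on this range of $y$ by $3\varepsilon\Lambda\delta^{-2}\big(1+\sum_{j\ge1}2^j4^{1-j}\big)=15\varepsilon\Lambda/\delta^2$. ∎

The next lemma collects standard facts about column sampling. Part (ii) is Maurey's averaging argument, and bounds like (iii) appear in [1,2].

**Lemma 2.** *Fix $y$ and sample $c\ge2$ columns uniformly. Put $R=K-K^{\rm s}$, $\alpha=(K+\mu lI)^{-1}y$ and $q=\alpha^TR\alpha$. Then $R\succeq0$, and:*

*(i) $0\le\mathcal C(K^{\rm s})-\mathcal C(K)\le(1+\mu)q$;*

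*(ii) $(\mathbb Eq^2)^{1/2}\le3\|y\|_l^2/(\mu^2c)$;*

*(iii) $\Pr(\|R\|_2>\lambda l)\le le^{-c\lambda/16}$ for every $\lambda>0$.*

*Proof.* Let $\Phi=K^{1/2}$ have columns $\phi_i$, so that $\|\phi_i\|\le1$. Let $V$ be the span of the sampled $\phi_i$. Then $R=\Phi^T(I-P_V)\Phi$, and $q=\operatorname{dist}(w,V)^2$ for $w=\Phi\alpha$.

(i) The function $v\mapsto\|\Phi^Tv-y\|_l^2+\mu\|v\|^2$ has minimum $\mathcal C(K)$, attained at $w$. Its minimum over $V$ is $\mathcal C(K^{\rm s})$. Its excess at $v$ is at most $(1+\mu)\|v-w\|^2$. Take $v=P_Vw$.

(ii) For a uniform index $i$, the vector $l\alpha_i\phi_i$ has mean $w$ and second moment at most $l\|\alpha\|^2\le\|y\|_l^2/\mu^2$. Average it over each of two disjoint groups of $\lfloor c/2\rfloor\ge c/3$ samples. This gives independent $w_1,w_2\in V$ with $\mathbb E\|w_j-w\|^2\le3\|y\|_l^2/(\mu^2c)$. Now use $q^2\le\|w_1-w\|^2\|w_2-w\|^2$.

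(iii) We may assume $\lambda\le1$, since $\|R\|_2\le l$. Put $\Sigma=\Phi\Phi^T/l$ and

$$Y_i=(\Sigma+\lambda I)^{-1/2}(\phi_i\phi_i^T+\lambda I)(\Sigma+\lambda I)^{-1/2}.$$

Then $\mathbb EY_i=I$ and $0\preceq Y_i\preceq(2/\lambda)I$. The matrix Chernoff bound [15] states that the average of $c$ independent $l\times l$ matrices with mean $I$, lying between $0$ and $LI$, dominates $I/2$ except with probability $le^{-c/(8L)}$. On this event, every unit vector $v\perp V$ has $\lambda\ge(v^T\Sigma v+\lambda)/2$. Thus $v^T\Sigma v\le\lambda$, and $\|R\|_2\le\lambda l$. ∎

*Proof (Theorem 2(a)).* The case $c=1$ is trivial. Otherwise, Lemma 2(i) and the definition of $\tilde\kappa$ give

$$\eta\le\mathcal C(K^{\rm s}_{\tilde\kappa})-\mathcal C(K_{\kappa^*})\le\mathcal C(K^{\rm s}_{\kappa^*})-\mathcal C(K_{\kappa^*}).$$

Given $y$, the index $\kappa^*$ is fixed. By Lemma 2, we may apply Lemma 1 with $\varepsilon\asymp1/c$. The failure probability is therefore $\lesssim\Lambda/c+e^{-l/2}$. ∎

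*Proof (Theorem 3, upper bound).* Since $PK^{\rm s}P=K^{\rm s}$, we have $K-K^{\rm m}=R-PRP$. This is a difference of positive semidefinite matrices of norm at most $\|R\|_2$, so $\|K-K^{\rm m}\|_2\le\|R\|_2$.

Apply Lemma 2(iii) to all candidates with $\lambda=16\log(nl^2)/c$. By (2), all criterion errors are $\lesssim(\log n)/c$, except with probability $1/l+e^{-l/2}$. Theorem 1 finishes the proof. ∎

*Proof (Theorem 4(a)).* Put $\Delta=\tilde K-K=s^{-1}\sum_i(z_iz_i^T-R)$. Applying the resolvent identity twice gives

$$\mathcal C(\tilde K)-\mathcal C(K)=-\mu\,\alpha^T\Delta\alpha+\mu\,\alpha^T\Delta(\tilde K+\mu lI)^{-1}\Delta\alpha .$$

The absolute value is at most $\mu|\alpha^T\Delta\alpha|+\|\Delta\alpha\|^2/l$.

Condition on the columns. Then $\mathbb E(\alpha^T\Delta\alpha)^2=2q^2/s$. By Cauchy–Schwarz and Gaussian moments,

$$\mathbb E\|z_iz_i^T\alpha\|^4\le105(\operatorname{tr}R)^2q^2\le105\,l^2q^2 .$$

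The fourth moment of the norm of a sum of $s$ i.i.d. centered vectors is at most $3s^2$ times that of one term. Hence $\mathbb E\|\Delta\alpha\|^4\lesssim l^2q^2/s^2$.

The conditional mean square error is thus $\lesssim q^2/s$, and Lemma 2(ii) gives (4). Finally, $\eta^2\le4\sum_\kappa|\mathcal C(\tilde K_\kappa)-\mathcal C(K_\kappa)|^2$, so Lemma 1 applies with $\varepsilon\asymp\sqrt n\,c^{-3/2}$. ∎

*Proof (Theorem 5(a)).* By the proof of Theorem 2(a), it suffices to show that $\Lambda\lesssim\sqrt l$. Let $a(\gamma)\in[0,1]$ be the mean entry of $K_\gamma$. The entries lie in $[0,1]$ and are monotone in $\gamma$. Therefore $\|K_\gamma-K_{\gamma'}\|_F^2\le l^2|a(\gamma)-a(\gamma')|$, and (2) gives

$$\|S_\gamma-S_{\gamma'}\|_2\le\mu^{-1}|a(\gamma)-a(\gamma')|^{1/2}.$$

The Sudakov–Fernique inequality [16] states that, of two centered Gaussian processes, the one with smaller increment variances has the smaller expected supremum. Comparison with $M\sqrt l/\mu$ times a Brownian motion on $[0,1]$ gives $\mathbb E\max_\gamma g^TS_\gamma\dot y\le M\sqrt l/\mu$.

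Next, split $[0,1]$ into $l^2$ equal intervals, and choose one width for each interval met by $a$. Every $S_\gamma$ is within $1/(\mu l)$ of a chosen one. By (5), $\mathbb E\max_\gamma g^TS_\gamma g\le8\log l+3/\mu$. ∎

## Appendix C: Proof of the Lower Bounds in Theorem 2 and Theorem 3

We build a random family, independent of the noise, and bound its average failure probability. Some realization then fails at least as often.

Let $m=\lfloor l/4\rfloor$. Take disjoint index sets $I_1,I_2$ of size $m$, put $I=I_1\cup I_2$, and let $J$ be the remaining indices. Set $\dot y=M$ on $I_1$ and $\dot y=0$ on $I_2$.

Let $u_1,u_2,\dots\in\mathbb R^I$ equal $1$ on $I_1$ and have independent uniform signs on $I_2$. Give each index $j$ a type, A or B, by an independent fair coin. For $\tau\in[1/2,3/2]$, define

$$H_j(\tau)=\frac{\mu l\tau}{4l-2m\tau}\,u_ju_j^T .$$

Its diagonal is below 1, and $S(H_j(\tau))=\tau u_ju_j^T/(4l)$. Its score is $\tau Z_j$, where $Z_j=W_j^2/(4l)$ and $W_j=u_j^Ty_I$. Among the first $N$ indices, let $Z_A$ and $Z_B$ be the largest $Z_j$ of each type.

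**Lemma 3.** *There is a constant $b\in(0,1)$ with the following property. Let $2\le n\le e^{bl}$ and $0<x\le bl$. Then there are $N\le n$, an independent random $\tau\in[1/2,3/2]$, and an event $E$ of probability at least $1/8$, determined by $y_I$, the $u_j$ and the types, on which both types occur and:*

*(i) for every interval $T\subset[0,x]$, the probability over $\tau$ that $\tau Z_A-Z_B\in T$ is $\gtrsim|T|/(x+\sqrt{l/\log n})$;*

*(ii) the hypotheses of $H_i(\tau)$ and $H_j(1)$ are more than $M/200$ apart in $\|\cdot\|_l$, for all distinct $i,j\le N$.*

*Proof.* Write $W_j=W_0+U_j$, where $W_0=\sum_{i\in I_1}y_i$. Each $U_j$ is $N(0,\sigma^2m)$, and the $U_j$ are independent of $W_0$. We have $\mathbb E|W_0|\lesssim l$ and, as in (5), $\mathbb E\max_{j\le n}U_j^2\lesssim l\log n$. Expanding the squares gives

$$\mathbb E\max_{j\le n}Z_j-\mathbb EZ_1\lesssim\sqrt{l\log n}.$$

Let $G_N$ be the gap between the two largest of $Z_1,\dots,Z_N$. By exchangeability,

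$$\mathbb E\max_{j\le N}Z_j-\mathbb E\max_{j<N}Z_j=\mathbb EG_N/N .$$

Since $\sum_{N=2}^n1/N\ge\frac12\log n$, some $N\in[2,n]$ has $\mathbb EG_N\le x_0/2$, where $x_0\asymp\sqrt{l/\log n}$. With probability at least $1/4$, we then have $G_N\le x_0$ and the two largest values have different types.

Let $E$ require, in addition, that all $W_j\in[Mm/2,2Mm]$ and that any two $u_j$ differ in at least $m/4$ coordinates. These conditions fail with probability at most $2ne^{-M^2m/(16\sigma^2)}+n^2e^{-m/8}$. This is below $1/8$ if $b$ is small.

On $E$, all $Z_j$ lie in $[z,16z]$, where $z=M^2m^2/(16l)$, and $|Z_A-Z_B|\le x_0$. Take $\tau$ uniform on $[1-r,1+r]$ with $r=(x+x_0)/z$. For small $b$ we have $r\le1/2$. Then $\tau Z_A-Z_B$ is uniform on an interval that contains $[0,x]$ and has length at most $32(x+x_0)$. This proves (i).

For (ii), the two hypotheses differ by at least $Mm/(8l)$ on at least $m/4$ coordinates, and $m\ge l/5$. ∎

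**Lemma 4.** *Suppose $2c$ disjoint blocks of equal size have a constant true label $a>0$, and let $\bar y_i$ be their mean labels. With probability at least $3/4$, the $c$ smallest values $\bar y_i^2$ have sum at least $\rho^2c/2$, where $\rho>0$ depends only on $a$ and $\sigma$.*

*Proof.* The density of $\bar y_i$ on $[-a/2,a/2]$ is bounded uniformly in the block size. So some $\rho>0$ has $\Pr(|\bar y_i|<\rho)\le1/16$. By Markov's inequality, at most $c/2$ blocks have $|\bar y_i|<\rho$, with probability at least $3/4$. ∎

In both proofs below we may assume $n\le e^{bl}$. Indeed, $p_\delta(n)$ increases with $n$, and both claimed bounds are already of constant order at $n=\lfloor e^{bl}\rfloor$.

*Proof (Theorem 2(b)).* Set $\dot y=M$ on $J$. Choose disjoint blocks $J_1,\dots,J_{2c}\subset J$ of size $h=\lfloor l/(4c)\rfloor$. Let $G=\theta\sum_i1_{J_i}1_{J_i}^T$, where $\theta>0$ is a small constant. The candidates are $H_j(\tau)\oplus0$ for $j$ of type A, and $H_j(1)\oplus G$ for $j$ of type B.

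The score of $G$ is

$$\beta=\frac{\theta h^2}{\theta h+\mu l}\sum_i\bar y_i^2 .$$

Let $\beta'$ be the contribution of its $c$ smallest terms. By Markov's inequality, $h\sum_i\bar y_i^2\le2(M^2+\sigma^2)l$ with probability at least $3/4$. Together with Lemma 4, this gives an event of probability at least $1/2$, determined by $y_J$, on which

$$\beta\le x:=\frac{\theta(M^2+\sigma^2)l}{2\mu c},\qquad\beta'\gtrsim l/c .$$

Choose $\theta$ so that $x\le bl$, and apply Lemma 3 with $T=(\beta-\beta',\beta)$. With probability $\gtrsim\min\{1,\sqrt{l\log n}/c\}$,

$$Z_B+\beta-\beta'<\tau Z_A<Z_B+\beta, \tag{6}$$

and hypotheses of different types are more than $M/200$ apart.

Now replace $u_j$ by $(u_j,\zeta1_J)$ in every type A candidate. Scores and hypotheses converge as $\zeta\to0$, and the inequalities above are strict. By Fatou's lemma, their analogues hold with at least half the probability for some $\zeta>0$. Each type A candidate now has rank one and no zero column, so any choice of columns reproduces it exactly under both methods.

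A type B candidate is a direct sum of rank-one blocks and a zero block. Both methods keep exactly the blocks from which a column is chosen. At least $c$ of the $J_i$ are missed, so its score falls by at least $\beta'$. By (6), accurate selection returns type B and approximate selection returns type A, whatever the columns. ∎

*Proof (Theorem 3, lower bound).* Split $J$ into $J_1$ of size $\lfloor l/10\rfloor$ and $J_2$ of size at least $0.4\,l$. Set $\dot y=M$ on $J_1$ and $\dot y=0$ on $J_2$. For a small constant $\theta>0$, put

$$h=\big\lfloor\theta l\min\{1,(\log n)/c\}\big\rfloor,\qquad L=\lfloor\sqrt n\rfloor,\qquad x=M^2h/1024 .$$

Since $n\ge l$, we have $h\asymp l\min\{1,(\log n)/c\}$. For a set $F\subset J_2$ of size $h$, let $e=1_{J_1}/\sqrt{|J_1|}$, $e_F=1_F/\sqrt h$, and

$$G_F=\tfrac h2\,e_Fe_F^T+\tfrac1l\,(e+e_F)(e+e_F)^T .$$

Apply Lemma 3 with $L$ in place of $n$, and draw $F_1,\dots,F_L$ independently and uniformly. The candidates are $H_j(\tau)\oplus0$ for type A, and $H_j(1)\oplus G_{F_i}$ for type B and all $i\le L$. There are at most $n$ of them.

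With probability tending to one,

$$e^Ty\ge M\sqrt l/4,\qquad\sum_{i\in J_2}y_i^4\le4\sigma^4l,\qquad\|y_J\|^2\le(M^2+\sigma^2)l .$$

Assume these bounds. By Cauchy–Schwarz, $(e_F^Ty)^2\le2\sigma^2\sqrt{hl}\le2\sigma^2\sqrt\theta\,l$ for every $F$. For small $\theta$, the accurate score therefore satisfies

$$X(G_F)\le\frac{y_J^TG_Fy_J}{\mu l}\le\frac{\sigma^2\sqrt\theta}{\mu}\,h+O(1/l)\le x/2 .$$

Call a type B candidate *lucky* if its columns meet $I$ and $J_1$ but miss its set $F$. Its block $H_j(1)$ is then preserved. The sampled columns of $G_F$ span $w=(e+e_F)/\sqrt2$, so $G_F$ is replaced by $(h/4+2/l)ww^T$. For small $\theta$ we have $(w^Ty)^2\ge M^2l/128$. The approximate score of this block is thus at least $\frac h{8l}(w^Ty)^2\ge x$.

A sample meets both $I$ and $J_1$ with probability at least an absolute constant $\pi_0>0$. Given any sample, $F_i$ avoids it with probability at least

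$$\Big(1-\frac{c}{|J_2|-h}\Big)^h\ge e^{-7ch/l}\ge n^{-7\theta}\ge1/L .$$

Here we used $c\le l/5$ and $\theta\le1/28$. Consider the $L$ candidates built on the index attaining $Z_B$. With a shared sample, one of them is lucky with probability at least $\pi_0(1-1/\mathrm e)$. With independent samples, the probability is at least $1-\exp(-\pi_0)$. Both bounds hold conditionally on $y$, the $u_j$, the types and $\tau$.

Suppose also that $\tau Z_A-Z_B\in(x/2,x)$. Accurate selection then returns type A. Approximate scores of type A are at most $\tau Z_A$, so approximate selection returns type B. By Lemma 3, the failure probability is

$$\gtrsim\frac{h}{h+\sqrt{l/\log n}}\gtrsim\min\{1,\sqrt l\,(\log n)^{3/2}/c\}.\qquad∎$$

## Appendix D: Proof of the Lower Bounds in Theorem 4 and Theorem 5

Both proofs use one configuration. Given $2\le d\le l/2$, let $J$ be the union of $d$ blocks of size $h=\lfloor l/(2d)\rfloor$, so that $l/4\le|J|\le l/2$. Split the other indices as evenly as possible into $I_1,I_2$, of sizes $n_1,n_2\ge l/5$, and put $I=I_1\cup I_2$.

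Place the inputs of $I_1$ at $0$, those of $I_2$ at $1$, and those of the $i$th block at $t+i$. The *fine* kernel has $\gamma=t$ and the *coarse* kernel has $\gamma=1/t$. As $t\to\infty$ with $l$ fixed, their matrices tend to the $0/1$ matrices of two partitions. The fine partition consists of $I_1$, $I_2$ and the blocks, and the coarse partition is $\{I,J\}$. We first work with these limits.

Let $e=1_J/\sqrt{|J|}$. Let $\Pi$ project onto the vectors supported on $J$ that are constant on blocks and have sum zero. Put

$$s=\frac h{h+\mu l},\qquad s_J=\frac{|J|}{|J|+\mu l},\qquad Y_k=\sum_{i\in I_k}y_i .$$

Then $1/(8d)\le s\le1/(2\mu d)$ and $s_J-s\asymp1$. The fine score minus the coarse score is

$$\Omega=Q-U+s\|\Pi y\|^2, \tag{7}$$

where $U=(s_J-s)(e^Ty)^2$ and

$$Q=\frac{Y_1^2}{n_1+\mu l}+\frac{Y_2^2}{n_2+\mu l}-\frac{(Y_1+Y_2)^2}{n_1+n_2+\mu l}.$$

Set $\dot y=\theta l/n_1$ on $I_1$ and $\dot y=-\theta l/n_2$ on $I_2$, with $0\le\theta\le M/10$. On $J$, set $\dot y=(M/10)1_J+\psi$ with $\psi$ in the range of $\Pi$. Then $\|\dot y\|_l\le M$ whenever $\|\psi\|^2\le M^2l/2$.

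Let $Q_0$ and $U_0$ be the values of $Q$ and $U$ at $y=\dot y$. We have

$$\theta^2l\le Q_0\le10\theta^2l,\qquad l\lesssim U_0\le M^2l/200 .$$

For any $\beta_0\in[0,U_0/2]$, we can therefore choose $\theta\asymp1$ with $Q_0=U_0-\beta_0$. Since $e^Ty$ has variance $\sigma^2$, there is a constant $A_0$ with $\Pr(|U-U_0|\le A_0\sqrt l)\ge0.9$.

**Lemma 5.** *For every constant $A$ there is an event $E$, determined by $y_I$, on which the two hypotheses are more than $2\delta_0$ apart, and such that every interval $T\subset[-A\sqrt l,A\sqrt l]$ satisfies*

$$\Pr(E,\ Q-Q_0\in T)\gtrsim|T|/\sqrt l .$$

*Proof.* Let $E$ be the event that $|Y_2+\theta l|\le\sqrt l$ and $|Y_1-\theta l|\le A'\sqrt l$. The first condition has probability $\gtrsim1$. Fix such a $Y_2$.

At $Y_1=\theta l$ we have $Q=Q_0+O(\sqrt l)$. Throughout the window for $Y_1$, the derivative $\partial Q/\partial Y_1$ lies in $[\theta/2,11\theta]$. For a large enough constant $A'$, the values of $Q-Q_0$ therefore cover $[-A\sqrt l,A\sqrt l]$. The density of $Y_1$ on the window is $\gtrsim l^{-1/2}$, which gives the probability bound.

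On $I_1$, the fine hypothesis is $Y_1/(n_1+\mu l)\ge\theta/3$, and the coarse one is $O(l^{-1/2})$. Their distance exceeds $\theta/10$, which is bounded below in terms of $\mu$ and $M$. ∎

*Proof (Theorem 5(b)).* Take $d=2c$, $\psi=0$ and $\beta_0=0$. Let $\beta'$ be $sh$ times the sum of the $c$ smallest squared block means. The term $s\|\Pi y\|^2$ has bounded mean. With Lemma 4, this shows that with probability at least $1/2$ over $y_J$,

$$|U-U_0|\le A_0\sqrt l,\qquad s\|\Pi y\|^2\le\sqrt l,\qquad\beta'\gtrsim l/c .$$

By (7) and Lemma 5, the event that $E$ holds and $0<\Omega<\min\{\beta',\sqrt l\}$ has probability $\gtrsim\min\{1,\sqrt l/c\}$. Independently, the sample meets both $I$ and $J$ with probability at least $1/8$.

Fix such labels and such a sample, and let $t\to\infty$. For the fine kernel, the principal submatrix on the distinct sampled locations tends to the identity. Its Nyström matrix therefore tends to the sum of the blocks that were sampled, and loses at least $\beta'$ in score.

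For the coarse kernel, the Nyström matrix lies between the kernel matrix and the Nyström matrix of one column from $I$ and one from $J$. Both tend to the coarse limit, so nothing is lost.

Thus, for large $t$, accurate selection returns the fine kernel and approximate selection returns the coarse one. Fatou's lemma gives a finite $t$ with the claimed failure probability. ∎

*Proof (Theorem 4(b)).* Take $d=4c+1$, and draw $\psi\sim N(0,\nu^2\Pi)$ independently of everything else. Here $\nu^2=b'l/c$ for a small constant $b'\le M^2/44$. Put $\omega^2=\nu^2+\sigma^2$ and $\beta_0=4cs\omega^2$. Then $\beta_0\le\omega^2/(2\mu)\le U_0/2$ if $b'$ is small.

Fix any $t$, and condition on the randomness of the algorithm. The ranges of its two outputs span a space $V$ of dimension at most $2c$. The range of $\Pi$ has dimension $4c$, so it splits orthogonally as $V_1\oplus V_2$, with both parts of dimension $2c$ and $V_2\perp V$.

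Put $\chi_k=\|P_{V_k}y\|^2/\omega^2$. These are $\chi^2_{2c}$ variables, and $y_I,U,\chi_1,\chi_2$ are independent. The approximate selection is a function of $y-P_{V_2}y$, which is independent of $\chi_2$. By (7),

$$\Omega=(Q-Q_0)-(U-U_0)+s\omega^2\big[(\chi_1-2c)+(\chi_2-2c)\big].$$

Let $E_1$ be the event that $E$ holds, that $|\chi_1-2c|\le\sqrt c/4$, and that

$$|(Q-Q_0)-(U-U_0)|\le s\omega^2\sqrt c/4 .$$

We have $s\omega^2\gtrsim l/c^2$, so Lemma 5 gives $\Pr(E_1)\gtrsim\min\{1,\sqrt l/c^{3/2}\}$.

The events $\chi_2-2c\in[\sqrt c,2\sqrt c]$ and $\chi_2-2c\le-\sqrt c$ each have probability $\gtrsim1$, as does the condition on $\chi_1$. Indeed, these probabilities are positive for every $c$ and have positive limits by the central limit theorem.

On $E_1$, the two events give opposite signs of $\Omega$, with $|\Omega|\ge s\omega^2\sqrt c/2$. The approximate selection cannot distinguish them. Hence, with probability $\gtrsim\Pr(E_1)$, it disagrees with the sign of $\Omega$, with this margin, while $E$ holds and $\|\Pi y\|^2\le7c\omega^2$.

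It remains to make $\dot y$ admissible. Given $y$, the vector $\psi$ is Gaussian with mean $(\nu^2/\omega^2)\Pi y$ and covariance at most $\nu^2\Pi$. On the event just described,

$$\mathbb E[\|\psi\|^2\mid y]\le11c\nu^2\le M^2l/4 .$$

By Markov's inequality, requiring $\|\psi\|^2\le M^2l/2$ loses at most half the probability.

The resulting bound and the margin do not depend on $t$. As $t\to\infty$, the accurate scores and hypotheses converge in probability to their limits. For large $t$, the same bound therefore holds for the two Gaussian kernels, up to a factor $1/2$. Averaging over the admissible $\psi$ gives one $\dot y$ with the claimed failure probability. ∎
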